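# HOW MANY POINTS? THE KOLMOGOROV DISTANCE IN THE WORST PROJECTION

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the largest Kolmogorov distance between a one-dimensional projection of a distribution in $\mathbb R^d$ and the same projection of a sample of size $n$. We ask how far $D_n$ is from being distribution-free. As $d$ and $n/d$ tend to infinity, $\sqrt{n/d}\,D_n$ is asymptotically at most 1.8 for all distributions, and at least 0.398 for those giving no mass to hyperplanes. It tends to an explicit constant $1.0906\ldots$ for elliptical distributions with no atom at the center, and for product distributions with bounded standardized third moments. For continuous distributions on the moment curve it tends to 1. The upper bound follows from a finite-sample inequality for arbitrary Vapnik–Červonenkis classes, whose leading constant is thus within a factor 1.66 of the best possible.

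## I. Generalities.

**1. Introduction.** In one dimension, the law of Kolmogorov's statistic is the same for every continuous distribution. Projection pursuit, however, inspects all projections of a sample and reports the most striking one. The amount of spurious structure it can report is measured by

$$D_n=\sup_{|a|=1}\ \sup_t\,|F_{a,n}(t)-F_a(t)|,\tag{1.1}$$

where $F_a$ and $F_{a,n}$ are the true and the empirical distribution functions in direction $a$.

Huber (1985, Section 21) asked how many points keep (1.1) below 0.05, with failure probability 0.27. The Vapnik–Červonenkis inequality gave him 40000 points per dimension. Extrapolation from $d=1$ suggested 400, and he left the matter there. The extrapolation rests on a tacit assumption, which is the subject of this paper: *is the distance in the worst projection still distribution-free, at least in high dimensions?* We shall see that its order of magnitude is, for laws giving no mass to hyperplanes. Its leading constant is shared by two large families of laws, but not by all.

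The bound $ED_n\le C\sqrt{d/n}$ follows by chaining from the entropy estimates of Dudley (1978) and Haussler (1995). The explicit constants we know of from this route are in the tens; for example, Theorem 13.7 of Boucheron, Lugosi and Massart (2013) carries a factor 72. Refinements of the original counting argument, such as that of Iosevich, Vagharshakyan and Wyman (2026), have small constants but keep a factor $\sqrt{\log(n/d)}$.

For normal samples, the study of (1.1) goes back to Diaconis and Freedman (1984) and was continued by Bickel, Kur and Nadler (2018). Bartl and Mendelson (2023) give a lower bound $c\sqrt{d/n}$ with unspecified $c$. Montanari and Zhou (2022) found the exact constant when Kolmogorov distance is replaced by quadratic Wasserstein distance. Abbara, Aubin, Krzakala and Zdeborová (2020) studied the related Rademacher complexity of half-spaces by the nonrigorous replica method. We know of no earlier determination of the constant for (1.1), and of no lower bound of order $\sqrt{d/n}$ valid for all laws without mass on hyperplanes.

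**2. The results.** Let $\mathcal C$ be a countable class of measurable sets with Vapnik–Červonenkis (VC) dimension at most $v$, where $v\ge1$. Let $P_n$ be the empirical measure of $n$ independent observations from $P$, and put

$$\Delta_n=\sup_{A\in\mathcal C}\,\{P_n(A)-P(A)\}.$$

Every open or closed half-space is a pointwise limit of closed half-spaces with rational coefficients. The latter form a class $\mathcal H$ with $v=d+1$, and for this class $\Delta_n=D_n$. By the bounded differences inequality,

$$\Pr\{\pm(\Delta_n-E\Delta_n)\ge t/\sqrt n\}\le e^{-2t^2}\tag{2.1}$$

for either sign, so it suffices to study expectations. The letters $c,C$ denote positive universal constants.

**THEOREM 2.1.** *For every $P$ and $\mathcal C$, and all $n\ge v$,*

$$E\Delta_n\le 1.8\sqrt{\frac vn}+\frac vn\log^2\frac{en}v,\tag{2.2}$$

$$E\Delta_n\le\frac{2.55\sqrt v+0.71}{\sqrt n}.\tag{2.3}$$

The complements of the sets in $\mathcal C$ have the same VC dimension. Thus (2.1) also gives tail bounds for $\sup|P_n-P|$, with the probability doubled.

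**THEOREM 2.2.** *If $F$ gives no mass to hyperplanes, then $ED_n\ge c\sqrt{d/n}$ for all $n>d$. As $d\to\infty$ and $n/d\to\infty$, uniformly over such $F$,*

$$ED_n\ge\big((2\pi)^{-1/2}-o(1)\big)\sqrt{d/n}.$$

**THEOREM 2.3.** *Let $d\to\infty$ and $n/d\to\infty$, with $F$ depending on $d$. Put*

$$\kappa=\frac1{\sqrt{2\pi}}+\frac{\sqrt\pi}4+\frac{\log(1+\sqrt2)}{2\sqrt\pi}=1.0906\ldots$$

*Then $\sqrt{n/d}\,D_n\to\kappa$ in probability if, after an invertible affine transformation, either*

(a) *$F$ is spherically symmetric and has no atom at 0; or*

(b) *the coordinates are independent, with mean 0, variance 1 and third absolute moments bounded by a fixed $M$.*

*On the other hand, $\sqrt{n/d}\,D_n\to1$ in probability if*

(c) *$F$ is the law of $(T,T^2,\dots,T^d)$, where $T$ has a continuous distribution.*

In particular, the constant 1.8 in (2.2) cannot be replaced by any number below $\kappa$.

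**EXAMPLE 2.4.** Take $t=0.81$ in (2.1) and use (2.3). For every $d\ge10$ and every $F$, a sample of size $n\ge4000d$ gives $\Pr\{D_n\ge0.05\}\le0.27$. This is a tenth of Huber's figure.

The limit theorems give the following first-order values of $n/d$ for a tolerance $\varepsilon$. The last column is only indicative, since it ignores the error terms.

| Distribution | $n/d$ | at $\varepsilon=0.05$ |
|---|---|---|
| arbitrary | at most $3.24\,\varepsilon^{-2}$ | at most 1296 |
| cases (a) and (b) | $1.19\,\varepsilon^{-2}$ | 476 |
| case (c) | $\varepsilon^{-2}$ | 400 |
| no mass on hyperplanes | at least $0.159\,\varepsilon^{-2}$ | at least 63 |

To first order, then, the extrapolation from one dimension is exact on the moment curve, and normal data need 19% more points.

**3. Some standard facts.** Let $W$ be the white noise of $P$, that is, the centered linear Gaussian process on $L^2(P)$ with $EW(f)W(g)=\int fg\,dP$. Write $W(A)=W(1_A)$ and $\rho(\eta)=\sqrt{\eta\log(e/\eta)}$ for $0<\eta\le1$. We use the following results; a general reference is Boucheron, Lugosi and Massart (2013).

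(F1) *Sauer's lemma.* The class $\mathcal C$ cuts at most $e^{L(m)}$ subsets out of $m$ points, where
$$L(s)=s\quad(s\le v),\qquad L(s)=v\log(es/v)\quad(s\ge v).$$
Note that $L'(s)=\min(1,v/s)$.

(F2) *Nets* (Haussler, 1995). For the distance $P(A\triangle B)$, the class $\mathcal C$ contains an $\eta$-net with at most $(C/\eta)^v$ elements.

(F3) *Oscillation.* The expected supremum of $|W(A)-W(B)|$ over pairs in $\mathcal C$ with $P(A\triangle B)\le\eta$ is at most $C\sqrt v\,\rho(\eta)$. The same holds for $\sqrt n(P_n-P)$, with an additional term $Cv\log(e/\eta)/\sqrt n$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1).

(F4) *Gaussian concentration.* Split the index set of a centered Gaussian process with variances at most 1 into $K$ groups. Its expected supremum exceeds the largest expected supremum over a single group by at most $\sqrt{2\log K}$.

## II. An upper bound for all distributions.

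**4. Chaining along a martingale.** Ordinary chaining loses a constant factor at each use of the triangle inequality. We shall instead reveal the maximizing set at random points, one at a time, and approximate its indicator by the posterior mean. The links of this chain are orthogonal.

The entropy count (4.2) below is that of Haussler, Kearns and Schapire (1994). Information bounds were combined with chaining by Audibert and Bousquet (2007) and by Asadi, Abbe and Verdú (2018). The weighting of the levels is modeled on the generalized random energy model of Derrida (1985).

**PROPOSITION 4.1.** *Let $P$ be a probability with full support on a finite set, and let $\|\cdot\|$ be the norm of $L^2(P)$. Let $Z$ be a random linear functional such that*

$$Ee^{Z(w)}\le e^{\|w\|^2/2}\quad\text{for every function }w.\tag{4.1}$$

*If $\mathcal C$ has VC dimension at most $v$, then $E\max_{A\in\mathcal C}Z(1_A)\le1.8\sqrt v$.*

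PROOF. Let $V\in\mathcal C$ be a maximizer. Draw $Y_1,Y_2,\dots$ from $P$, independently of each other and of $(Z,V)$. Put $b_j=1_V(Y_j)$ and

$$p_m(x)=\Pr\{x\in V\mid Y_1,b_1,\dots,Y_m,b_m\},\qquad r_m=E\|1_V-p_m\|^2=E\!\int p_m(1-p_m)\,dP.$$

For each $x$ the sequence $p_m(x)$ is a martingale. Its increments $\delta_j=p_j-p_{j-1}$ are therefore orthogonal, and

$$e_j:=E\|\delta_j\|^2=r_{j-1}-r_j,\qquad r_0\le\tfrac14 .$$

We use (F1) twice.

First, the conditional entropy of $(b_1,\dots,b_m)$ given $(Y_1,\dots,Y_m)$ is at most $L(m)$. By the chain rule it equals $\sum_{j\le m}E\int h(p_{j-1})\,dP$, where $h$ is the binary entropy. We have

$$h(p)=\sum_{k\ge1}\frac{1-(2p-1)^{2k}}{2k(2k-1)}\ge(4\log2)\,p(1-p).$$

Hence

$$\sum_{j=1}^m r_{j-1}\le\frac{L(m)}{4\log2}.\tag{4.2}$$

In particular, $r_m$ decreases to 0. The function $p_0$ is nonrandom and $Z$ is centered, so with $z_j=EZ(\delta_j)$ we obtain $EZ(1_V)=\sum_{j\ge1}z_j$.

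Second, fix weights $\beta_j>0$ and put $w_m=\sum_{j\le m}\beta_j\delta_j$. Given $Y_1,\dots,Y_m$, the function $w_m$ belongs to a list of at most $e^{L(m)}$ functions, one for each possible pattern of labels. The list is independent of $Z$. Summing (4.1) over it gives

$$E\exp\{Z(w_m)-\tfrac12\|w_m\|^2\}\le e^{L(m)}.$$

Jensen's inequality and orthogonality now yield

$$\sum_{j=1}^m\big(\beta_jz_j-\tfrac12\beta_j^2e_j\big)\le L(m)\qquad\text{for all }m.\tag{4.3}$$

Recall Abel's inequality: if every partial sum of one sequence is at most the corresponding partial sum of another, this remains true after both are multiplied by the same nonnegative nonincreasing sequence.

Choose $\beta(s)=2\sqrt{s+7v}$ and $\beta_j=\beta(j)$, and write $\ell_j=L(j)-L(j-1)$. Abel's inequality, applied to (4.3) with multipliers $1/\beta_j$, gives

$$EZ(1_V)\le\sum_{j\ge1}\frac{\ell_j}{\beta_j}+\frac12\sum_{j\ge1}\beta_je_j.\tag{4.4}$$

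Sum the last series by parts, and apply Abel's inequality to (4.2) with multipliers $\beta_j-\beta_{j-1}$:

$$\sum_{j\ge1}\beta_je_j\le\beta_0r_0+\sum_{j\ge1}(\beta_j-\beta_{j-1})r_{j-1}\le\frac{\beta_0}4+\frac1{4\log2}\sum_{j\ge1}(\beta_j-\beta_{j-1})\ell_j .$$

Clearly $\ell_j/\beta_j\le\int_{j-1}^jL'/\beta$. Since $L'$ and $\beta'$ are both nonincreasing, Chebyshev's integral inequality gives $(\beta_j-\beta_{j-1})\ell_j\le\int_{j-1}^j\beta'L'$. The right-hand side of (4.4) is therefore at most

$$\frac{\sqrt{7v}}4+\Big(\frac12+\frac1{8\log2}\Big)\int_0^\infty\frac{\min(1,v/s)}{\sqrt{s+7v}}\,ds .$$

The integral equals

$$\sqrt v\,\Big\{2(\sqrt8-\sqrt7)+\frac2{\sqrt7}\log(\sqrt8+\sqrt7)\Big\}<1.651\sqrt v.$$

The total is less than $(0.662+0.681\times1.651)\sqrt v<1.8\sqrt v$. □

NOTE. The constant is small enough to improve on some arguments made for a single class. The rankings of $k$ players, viewed as sets of pairs, have VC dimension at most $k-1$, since a cycle cannot be shattered. Proposition 4.1 shows that the best ranking of a random tournament agrees on average with at most $\frac12\binom k2+1.28k^{3/2}$ of the games. The bound of Fernandez de la Vega (1983) has 1.73 in place of 1.28.

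**5. Finite samples.** The empirical process does not quite satisfy (4.1). We may symmetrize it, which costs a factor $\sqrt2$, or keep track of its skewness, which costs a term of lower order.

PROOF OF (2.3). Introduce a second sample $X_{n+1},\dots,X_{2n}$. By Jensen's inequality and exchangeability,

$$nE\Delta_n\le E\sup_A\sum_{i=1}^{2n}\zeta_i\{1_A(X_i)-\tfrac12\},$$

where $\zeta$ is uniform on the sign vectors with sum zero. We can construct $\zeta$ from independent signs $\epsilon_i$, with sum $S$, by reversing $|S|/2$ randomly chosen signs of the majority. This changes each of the sums above by at most $|S|/2$, and $E|S|\le\sqrt{2n}$.

Given the $X_i$, apply Proposition 4.1 to the uniform law on $\{1,\dots,2n\}$ and to $Z(w)=(2n)^{-1/2}\sum\epsilon_iw(i)$. We obtain $nE\Delta_n\le\sqrt{2n}\,(1.8\sqrt v+\frac12)$, which implies (2.3). □

PROOF OF (2.2). Put $\alpha=n/v$ and $\Lambda=\log(e\alpha)$. For $1\le\alpha\le28$ the right-hand side of (2.2) is at least $0.34+0.67>1$. We may thus assume $\alpha>28$, so that $\Lambda>4.33$.

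Extend the sample to size $N=n\lceil\alpha\rceil$. Given the first $n$ points, $P_n-P_N$ has conditional mean $(1-n/N)(P_n-P)$. Since $\Delta_n\le1$, it follows that

$$E\Delta_n\le E\sup_A\,(P_n-P_N)(A)+1/\alpha.\tag{5.1}$$

By exchangeability, we may fix the $N$ points and draw $P_n$ from them without replacement. Give $\{1,\dots,N\}$ the uniform law, and put $Z(w)=\sqrt n\int w\,d(P_n-P_N)$. Exponential moments without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4). Also, $e^y-1-y\le\frac12y^2(1+\frac12|y|)$ for $|y|\le1$. Hence

$$\log Ee^{Z(w)}\le\frac12\|w\|^2\Big(1+\frac{\|w\|_\infty}{2\sqrt n}\Big)\qquad\text{if }\|w\|_\infty\le\sqrt n.$$

Repeat the proof of Proposition 4.1 with the truncated weights $\bar\beta_j=\min(\beta_j,\sqrt n)$. Summation by parts writes $w_m$ as the difference of two functions with values in $[0,\bar\beta_m]$, so $\|w_m\|_\infty\le\bar\beta_m$. The differences $\bar\beta_j^2-\bar\beta_{j-1}^2$ are at most 4 and vanish for $j>n$. Thus, by (4.2),

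$$E\|w_m\|^2=\sum_{j\le m}\bar\beta_j^2e_j\le7v+\frac{L(n)}{\log2}\le3.1\,v\Lambda .$$

As the space has only $N$ points, (4.3) is replaced by

$$\sum_{j=1}^m\big(\bar\beta_jz_j-\tfrac12\bar\beta_j^2e_j\big)\le L(\min(m,N))+\frac{3.1\,v\Lambda}{4\sqrt n}\,\bar\beta_m .$$

Apply Abel's inequality with multipliers $1/\bar\beta_j$. We have $\bar\beta_j\le\beta_j$ and $1/\bar\beta_j\le1/\beta_j+1/\sqrt n$. Moreover $L(N)\le2v\Lambda$, and

$$1+\sum_{j\ge2}\frac{\bar\beta_j-\bar\beta_{j-1}}{\bar\beta_j}\le1+\frac12\log\frac\alpha{28}\le\frac\Lambda2 .$$

Therefore $EZ(1_V)$ exceeds the right-hand side of (4.4) by at most $(2\Lambda+0.39\Lambda^2)v/\sqrt n$. Together with (5.1), this gives

$$E\Delta_n\le1.8\,\alpha^{-1/2}+(1+2\Lambda+0.39\Lambda^2)/\alpha .$$

Finally, $1+2\Lambda+0.39\Lambda^2\le\Lambda^2$ for $\Lambda>4.33$. □

## III. The white noise version and a lower bound.

**6. Removing the sample.** Put $\gamma=E\sup_{A\in\mathcal C}W(A)$. For $\mathcal C=\mathcal H$ and $P=F$, write $\gamma(F)$. We need a normal approximation that requires only $n/v\to\infty$. It comes from Lindeberg's method applied to a smoothed maximum, as in Chatterjee (2005).

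**LEMMA 6.1.** *If $\alpha=n/v\ge1$, then*

$$|\sqrt n\,E\Delta_n-\gamma|\le(2\pi)^{-1/2}+C\sqrt v\,\alpha^{-1/6}\log(e\alpha).$$

PROOF. The bridge $G(A)=W(A)-P(A)W(1)$ differs from $W(A)-\frac12W(1)$ by at most $\frac12|W(1)|$. Hence $|E\sup G-\gamma|\le(2\pi)^{-1/2}$.

Take an $\eta$-net $A_1,\dots,A_K$ with $\eta=\alpha^{-1/3}$. By (F3), restricting $G$ and $\sqrt n(P_n-P)$ to the net causes an error of the allowed size. Next replace $\max_kz_k$ by $\beta^{-1}\log\sum_ke^{\beta z_k}$, where $\beta=\sqrt v\,\alpha^{1/6}$. This costs at most $\beta^{-1}\log K$, which by (F2) is also allowed.

Now replace the $n$ summands $y=(1_{A_k}(X_i)-P(A_k))_k$, one at a time, by centered normal vectors with the same covariance. At each step the summand enters through $\beta^{-1}\varphi(\beta/\sqrt n)$, where $\varphi(s)=\log\langle e^{sy}\rangle$. Here $\langle\cdot\rangle$ is an average over $k$, with weights independent of $y$.

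The derivatives $\varphi'(0)$ and $\varphi''(0)$ are linear and quadratic in $y$, so their means do not change. For $0\le s\le1$,

$$|\varphi'''(s)|\le8\frac{\langle|y|^3e^{sy}\rangle}{\langle e^{sy}\rangle}\le8\langle|y|^3e^{sy}\rangle\langle e^{-sy}\rangle .$$

The last expression is an average of terms that involve only two coordinates of $y$. Its mean is thus at most $C$, for both kinds of summand. Since $\beta\le\sqrt n$, the total error is at most $Cn\beta^{-1}(\beta/\sqrt n)^3=C\sqrt v\,\alpha^{-1/6}$. □

**7. How small can the distance be?** A distribution may be so distorted that Euclidean geometry says little about its half-spaces. We remove the distortion with the standardization of Tyler (1987), which was also used, for a different lower bound, by Forster (2002).

**PROPOSITION 7.1.** *If $F$ gives no mass to hyperplanes, then $\gamma(F)\ge\sqrt{(d+1)/(2\pi)}$.*

PROOF. Let $v=d+1$ and $\tilde x=(1,x)\in\mathbb R^v$. The law of $\tilde X$ gives no mass to proper linear subspaces. For every such law there is an invertible matrix $A$ such that $y(x)=A\tilde x/|A\tilde x|$ satisfies $\int yy^T\,dF=I/v$ (Tyler, 1987; Dümbgen and Tyler, 2005).

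Hence $g=\sqrt v\,W(y)$ is standard normal in $\mathbb R^v$, and

$$E\{W(H)\mid g\}=\sqrt v\int_Hg^Ty\,dF .$$

Almost surely, $\{x:g^Ty(x)\ge0\}$ is a half-space. By Jensen's inequality, and because $|y|=1$,

$$\gamma(F)\ge\sqrt v\,E\!\int(g^Ty)_+\,dF=\sqrt{v/(2\pi)}.\qquad\square$$

PROOF OF THEOREM 2.2. Lemma 6.1 and Proposition 7.1 give the asymptotic statement. Since $v\ge2$, they also give $ED_n\ge c\sqrt{d/n}$ once $n/v$ exceeds a universal constant. For the remaining $n$, pass a hyperplane through $d$ sample points. It has $F$-measure zero, so $D_n\ge d/(2n)\ge c\sqrt{d/n}$. □

## IV. Exact constants.

By (2.1) and Lemma 6.1, Theorem 2.3 reduces to finding the limit of $\gamma(F)/\sqrt d$.

**8. Half-spaces through the center.** Let $F$ be spherical with no atom at 0. For unit vectors $u$ put

$$S(u)=W\big(1\{u^Tx\le0\}-\tfrac12\big),\qquad h_d=E\max_uS(u).$$

If $\theta$ is the angle between $u$ and $u'$, then $E(S(u)-S(u'))^2=\theta/\pi$. The covariance is $\xi(u^Tu')$, where

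$$\xi(q)=\frac{\arcsin q}{2\pi}.$$

Thus $S$ is the Hamiltonian of a spherical spin glass. We use the following formula for the ground state (Chen and Sen, 2017, Theorem 1).

*Let $\psi$ be a polynomial with nonnegative coefficients and $\psi(0)=0$. Consider the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\psi(u^Tu')$. Its expected maximum, divided by $\sqrt d$, tends to $\inf_\Gamma Q_\psi(\Gamma)$, where*

$$Q_\psi(\Gamma)=\frac12\Big\{\psi'(0)\Gamma(0)+\int_0^1\Big(\psi''\Gamma+\frac1\Gamma\Big)dq\Big\}\tag{8.1}$$

*and $\Gamma$ ranges over the continuous, concave, nonincreasing, positive functions on $[0,1]$.*

In their notation, $\Gamma(q)=L-\int_0^q\alpha$. By rotation invariance, the linear term of $\psi$ acts asymptotically as their external field, of strength $\sqrt{\psi'(0)}$.

**PROPOSITION 8.1.** *$h_d/\sqrt d\to\kappa$.*

PROOF. Let $\xi_k$ be the Taylor polynomial of $\xi$ of degree $k$; all coefficients of $\xi$ are nonnegative. In law, $S$ is the sum of independent processes with covariances $\xi_k$ and $\xi-\xi_k$. The second has variance $\eta_k\to0$ and squared increments at most $\theta/\pi$. By Dudley's entropy bound, its expected maximum is at most $C\sqrt d\,\rho(\eta_k)$. It therefore suffices to show that $\inf Q_{\xi_k}\to\kappa$.

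We have

$$\xi'(q)=\frac1{2\pi\sqrt{1-q^2}},\qquad\xi''(q)=\frac q{2\pi(1-q^2)^{3/2}}.$$

The ratio $\xi'(q)/q$ is least at $q_0=1/\sqrt2$, where it equals $1/\pi=\xi''(q_0)$.

For the lower bound, put $\mu_k=\inf_{0<q\le q_0}\xi_k'(q)/q$. Since $\xi_k'/\xi'\to1$ uniformly on $[0,q_0]$, we have $\mu_k\to1/\pi$. As $\Gamma$ is positive and nonincreasing, the inequality $\xi_k'(q)\ge\mu_kq$ implies

$$\xi_k'(0)\Gamma(0)+\int_0^{q_0}\xi_k''\Gamma\ge\mu_k\int_0^{q_0}\Gamma .$$

The inequality between arithmetic and geometric means now gives $Q_{\xi_k}(\Gamma)\ge q_0\sqrt{\mu_k}+\int_{q_0}^1\sqrt{\xi_k''}$. As $k\to\infty$, the right-hand side tends to

$$\frac{q_0}{\sqrt\pi}+\int_{q_0}^1\sqrt{\xi''(q)}\,dq .\tag{8.2}$$

For the upper bound, take $\Gamma^*(q)=\xi''(\max(q,q_0))^{-1/2}$. This function is constant up to $q_0$ and decreasing afterwards. On $(q_0,1)$,

$$\frac{\Gamma^{*\prime\prime}}{\Gamma^*}=\frac34\Big\{\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big\}.$$

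The expression in braces is negative precisely when $q>q_0$, so $\Gamma^*$ is concave. Insert $\Gamma^*+\delta$ in (8.1) and let $\delta\downarrow0$. This gives $\inf Q_{\xi_k}\le Q_{\xi_k}(\Gamma^*)\le Q_\xi(\Gamma^*)$, and the last quantity equals (8.2).

With $q=\cos\theta$, the value (8.2) becomes

$$\frac1{\sqrt{2\pi}}\Big\{1+\int_0^{\pi/4}\sqrt{\cot\theta}\,d\theta\Big\}=\frac1{\sqrt{2\pi}}\Big\{1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big\}=\kappa.\qquad\square$$

**9. Elliptical and product distributions.** We now show that neither moving the threshold nor passing to independent nonnormal coordinates changes the constant.

**LEMMA 9.1.** *Let $U$ be a centered Gaussian process indexed by $\mathcal C$. If $P(A\triangle B)\le E(U(A)-U(B))^2+\eta$ for all $A,B\in\mathcal C$, then*

$$E\sup_{\mathcal C}W\le E\sup_{\mathcal C}U+C\sqrt v\,\rho(\eta).$$

PROOF. Pass to an $\eta$-net by (F2) and (F3). On the net, add independent $N(0,\eta/2)$ variables to $U$; their expected maximum is at most $C\sqrt v\,\rho(\eta)$. The increments of the resulting process dominate those of $W$, and the Sudakov–Fernique inequality applies. □

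PROOF OF THEOREM 2.3(a). Clearly $\gamma(F)\ge h_d$.

For the converse, write $H(u,t)=\{u^Tx\le t\}$ with $|u|=1$. Let $\Psi$ be the common distribution function of the projections. Given the length of the projection of $X$ onto a plane containing $u$ and $u'$, the sets $H(u,t)$ and $H(u',t)$ are arcs of a circle which differ by a rotation through the angle $\theta$ between $u$ and $u'$. Therefore

$$F\big(H(u,t)\triangle H(u',t')\big)\le\theta/\pi+|\Psi(t)-\Psi(t')|.\tag{9.1}$$

Split $\mathcal H$ into $\lceil1/\eta\rceil$ groups, in each of which $\Psi(t)$ varies by at most $\eta$. Apply Lemma 9.1 to each group with $U(H(u,t))=S(u)$, and then use (F4). We obtain $\limsup\gamma(F)/\sqrt d\le\kappa+C\rho(\eta)$. Let $\eta\to0$. □

PROOF OF THEOREM 2.3(b). Fix a small $\eta>0$. Call a unit vector *regular* if all its coordinates are at most $\tau$ in absolute value. Choose $\tau=\tau(\eta,M)<1$ so that, for regular $b$ and $b'$, the joint distribution function of $(b^TX,b'^TX)$ is uniformly within $\eta$ of its normal counterpart. Such a $\tau$ exists by Lyapunov's theorem and a subsequence argument, since every possible limit has a continuous distribution function. The probability of a symmetric difference of two half-spaces with regular normals is then within $4\eta$ of its value under the standard normal law.

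*Lower bound.* A uniformly random unit vector is regular with probability $\pi_d\to1$. Rotating $S$ at random shows that its expected maximum over regular vectors is at least $(2\pi_d-1)h_d$. Apply Lemma 9.1 to the central half-spaces with regular normals, taking $P$ standard normal and $U$ the white noise of $F$. This gives $\liminf\gamma(F)/\sqrt d\ge\kappa-C\rho(\eta)$.

*Upper bound.* We use the critical index decomposition of Servedio (2007). Fix a large even integer $k$. Given $H=\{a^Tx\le t\}$, number the coordinates so that $|a_1|\ge|a_2|\ge\cdots$, and put $\sigma_j^2=\sum_{i>j}a_i^2$. There are two cases.

(i) For some $0\le j\le k$ we have $\sigma_j>0$ and $|a_{j+1}|\le\tau\sigma_j$. Then $H=\{b^Tx\le s(x_J)\}$, where $J$ is a set of at most $k$ coordinates, $s$ is affine, and $b$ is regular and vanishes on $J$. For two such half-spaces with the same $J$, condition on $X_J$ and use (9.1) for the normal law. With $\theta$ the angle between $b$ and $b'$, and $\Phi$ the standard normal distribution function,

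$$F(H\triangle H')\le\theta/\pi+E|\Phi(s(X_J))-\Phi(s'(X_J))|+4\eta .$$

The middle term is the probability of a symmetric difference of two half-spaces in $\mathbb R^{|J|+1}$, the extra coordinate being standard normal. By (F2), we can therefore form at most $(d+1)^k(C/\eta)^{k+2}$ groups, in each of which $F(H\triangle H')\le\theta/\pi+6\eta$. By Lemma 9.1 and (F4), the expected supremum of $W$ over case (i) is at most $h_d+C\sqrt d\,\rho(\eta)+o(\sqrt d)$.

(ii) There is no such $j$. We claim that, for $k$ large in terms of $\eta$ and $M$, dropping all but the first $k$ terms of $a^Tx$ changes $H$ by a set of measure at most $\eta$. This is trivial if $\sigma_k=0$. Otherwise $\sigma_{j+1}^2\le(1-\tau^2)\sigma_j^2$ for $j\le k$, so that

$$\lambda:=|a_{k/2}|\ge\tau(1-\tau^2)^{-k/4}\sigma_k .$$

The moment assumptions imply that no $X_i$ gives mass more than $1-c_M$ to an interval of length 1, for some $c_M>0$. The Kolmogorov–Rogozin inequality (Rogozin, 1961), applied to the first $k/2$ terms, then shows that $\sum_{i\le k}a_iX_i$ gives mass at most $C_M/\sqrt k$ to any interval of length $\lambda$. The dropped part exceeds $\lambda/2$ in absolute value with probability at most $4\sigma_k^2/\lambda^2$. Both bounds tend to 0 as $k\to\infty$, which proves the claim.

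The half-spaces depending on $k$ coordinates form at most $d^k$ classes of VC dimension $k+1$. By (F3) and (F4), the expected supremum of $|W|$ over case (ii) is thus at most $C\sqrt d\,\rho(\eta)+o(\sqrt d)$.

Combine the two cases by (F4), let $d\to\infty$, and then let $\eta\to0$. □

**10. The moment curve.** In case (c), half-spaces are the sets where a polynomial in $T$ of degree at most $d$ is nonpositive. On the quantile scale of $T$, their indicators switch at no more than $d$ points, and these points can be placed freely. Hence $\gamma(F)=\frac12EV_d$, where

$$V_d=\max_{0=t_0\le t_1\le\dots\le t_{d+1}=1}\ \sum_{i=0}^d|B(t_{i+1})-B(t_i)|$$

and $B$ is a Brownian motion. We estimate $V_d$ through the alternating extrema of Neveu and Pitman (1989); compare also the truncated variation of Łochowski and Miłoś (2013).

PROOF OF THEOREM 2.3(c). Fix $\delta>0$ and let $\tau_0=0$. Let $\tau_1$ be the first time at which $B$ is $\delta$ below its running maximum. Let $\tau_2$ be the first later time at which it is $\delta$ above its minimum since $\tau_1$, and continue alternately. Let $s_k$ be the time of the extremum in question on $[\tau_{k-1},\tau_k]$, and put $g_k=|B(s_k)-B(\tau_{k-1})|$.

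The pairs $((\tau_k-\tau_{k-1})/\delta^2,\ g_k/\delta)$ are independent, with a common law that does not depend on $\delta$. By Lévy's theorem, $\tau_1$ is distributed as the time at which $|B|$ reaches $\delta$, so $E\tau_1=\delta^2$. Optional stopping gives $Eg_1=\delta$. Let $N$ be the number of $k\ge1$ with $\tau_k\le1$. By the law of large numbers, as $\delta\to0$,

$$\delta^2N\to1,\qquad\delta\sum_{k\le N+1}g_k\to1\qquad\text{in probability.}$$

For the lower bound, take $\delta=(1+\eta)/\sqrt d$. With probability tending to 1 we have $N\le d$, and we may cut at $s_1,\dots,s_N$. Then

$$V_d\ge\sum_{k=2}^N(\delta+g_k)=\frac{2+o_P(1)}\delta .$$

For the upper bound, define $f$ on $[\tau_{k-1},\tau_k]$ as the maximum of $B$ since $\tau_{k-1}$ minus $\delta/2$ if $k$ is odd, and as the minimum plus $\delta/2$ if $k$ is even. Then $f$ is continuous, $|B-f|\le\delta/2$, and $f$ has variation $g_k$ on the $k$th interval. With $\delta=1/\sqrt d$ it follows that

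$$V_d\le\sum_{k\le N+1}g_k+(d+1)\delta=(2+o_P(1))\sqrt d .$$

Thus $V_d/\sqrt d\to2$ in probability. Since $V_d$ is a supremum of standard normal variables in a Gaussian process, its variance is at most 1. Hence the means converge too, and $\gamma(F)/\sqrt d\to1$. □

**11. What is left open?** We have not found the extreme distributions. In the limit considered here, the largest possible constant lies between $\kappa$ and 1.8, both for half-spaces and for general VC classes. The smallest constant among laws without mass on hyperplanes lies between $(2\pi)^{-1/2}$ and 1.

Equality holds in the bound of Proposition 7.1 for the uniform law on the vertices of a simplex, which also admits Tyler's standardization. A better lower bound must therefore use the absence of mass on hyperplanes in some further way. If the moment curve should turn out to be the most favorable case, then $d/\varepsilon^2$ points would be asymptotically necessary for every such law.
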